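# Working Independence in Kernel Regression for Clustered Data: A Short Proof of the Lin–Carroll Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Carroll (2000) showed that working independence minimizes the asymptotic variance of their kernel estimating equation estimators for clustered data. Their result covers a symmetrically weighted equation of any polynomial degree, and an asymmetrically weighted equation of degree zero or, in the linear model, degree one. We give a short, self-contained proof of all these cases, including the bias and variance formulas, after a few small corrections. We assume a fixed cluster size, random covariates with bounded pairwise densities, and explicit smoothness, moment and nondegeneracy conditions. Each estimator attaches weights to the members of a cluster, and these weights are normalized because the estimator reproduces constants. Completing a square then gives optimality. In the asymmetric local linear case this removes the assumption that the covariates within a cluster are independent and identically distributed. As in the original, bias and variance refer to the linearized estimator. Under additional kernel or bandwidth conditions we also justify the linearization.

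KEY WORDS: Asymptotic bias and variance; Clustered data; Equivalent kernel; Generalized estimating equations; Local polynomials; Working independence.

Short title. Working Independence in Kernel Regression

## 1 INTRODUCTION

In parametric regression with clustered responses, the best working correlation for a generalized estimating equation (GEE) is the true one (Liang and Zeger, 1986). Kernel versions of the GEE, such as that of Severini and Staniswalis (1994), behave differently. Ruckstuhl, Welsh and Carroll (2000) found that in a variance component model, pooling the data beats the local linear quasilikelihood estimator. Lin and Carroll (2000), hereafter LC, extended this finding to general links and working correlations. Their Theorems 1–4 give biases and variances for two kernel GEEs and show that working independence is optimal. Those four theorems are our subject. We use the numbering of LC's manuscript of October 4, 1999.

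Later work has examined how far the phenomenon extends. Welsh, Lin and Carroll (2002) contrasted kernels with splines. Wang (2003), Chen and Jin (2005) and Chen, Fan and Jin (2008) constructed other kernel estimators that use the correlation. Shimizu (2024) studied pooled estimators under more general cluster sampling. For LC's theorems in their full generality, the original proofs are the only ones we know.

There are four of those proofs, one for each theorem. One takes its expansion from Carroll, Ruppert and Welsh (1998). The most intricate, for the asymmetric local linear estimator, takes two matrices from Ruckstuhl et al. (2000), multiplies out the sandwich variance, and bounds the result for independent and identically distributed covariates. We simplify the argument in two ways.

**The Variance Need Not Be Multiplied Out**

In each case the asymptotic variance is a weighted sum of squares, with weights that satisfy one linear constraint. That constraint alone gives the lower bound. In the local linear case it is just the first entry of the identity $B^{-1}B=I$, so the inverse is never computed and the covariates may be dependent.

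**One Calculation Gives the Other Three Theorems**

If the symmetric equation is studied with an arbitrary real weight matrix, LC's Theorems 1 and 3 become special cases of their Theorem 4. A single scalar identity then gives the bias in every degree.

The tools are classical. Equivalent kernels are standard for independent data (Ruppert and Wand, 1994; Fan, Heckman and Wand, 1995; Fan and Gijbels, 1996). Completing the square is the Gauss–Markov argument for inverse-variance weights, which LC use in its Cauchy–Schwarz form. The observation that two members of a cluster rarely share a kernel window is also in LC.

Section 2 gives the model and assumptions. Section 3 states the results, and Section 4 compares the two proofs. The Appendix contains the proofs, which use no result from the papers cited above.

## 2 THE MODEL

Let $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(\mathbf X,\mathbf Y)$ of $m$-vectors, with $m$ fixed and

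$$
E(Y_j\mid \mathbf X)=\mu\{\theta(X_j)\},\qquad \operatorname{var}(Y_j\mid \mathbf X)=\phi_jV[\mu\{\theta(X_j)\}]. \tag{1}
$$

The functions $\mu$ and $V$ are known, and prior weights are absorbed into the constants $\phi_j>0$. We condition on the whole of $\mathbf X$, as LC do in their calculations. The correlations among the $Y_j$ are unrestricted. The *linear case* means $\mu(\eta)=\eta$ and $V\equiv1$. LC call it the Gaussian case, but normality is not needed. Write

$$
s(\eta)=V^{1/2}\{\mu(\eta)\},\qquad a(\eta)=\frac{\mu'(\eta)}{s(\eta)},\qquad \rho(y,\eta)=\frac{y-\mu(\eta)}{s(\eta)}.
$$

We estimate $\theta$ at a fixed point $x$ by a local polynomial of degree $p$, with kernel $K$ and bandwidth $h$. Throughout, $h\to0$ and $nh\to\infty$. Put $\theta_r=\theta^{(r)}(x)/r!$. Let $k=p+1$ for odd $p$ and $k=p+2$ for even $p$.

LC leave most regularity conditions implicit. We use the following.

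**(C1)** $K$ is a symmetric density with unit variance, $\int|u|^{p+k}K(u)\,du<\infty$, and $(1+|u|)^{2p}K(u)$ is bounded.

**(C2)** Each $X_j$ has a density $f_j$, and each pair $(X_j,X_l)$ with $j\ne l$ has a density $f_{jl}$. The functions $f_j$, $f_j'$, $f_{jl}$, $\theta,\theta',\dots,\theta^{(k)}$, $\mu'$, $\mu''$, $s$, $1/s$ and $s'$ are bounded and continuous. Also $\mu'(\theta_0)\neq0$ and
$$J=\sum_j f_j(x)/\phi_j>0.$$

If $K$ has compact support, boundedness and continuity are required only near $x$, $(x,x)$ or $\theta_0$, since the proofs then use no other values. This covers the usual links and variance functions. Some condition on pairs is unavoidable: if $X_1=\dots=X_m$, the response correlations enter the leading variance.

## 3 KERNEL ESTIMATION AND ITS ASYMPTOTIC THEORY

### 3.1 The Estimating Equations

Let $g(u)=(1,u,\dots,u^p)^T$, $e=g(0)$, $u_{ij}=(X_{ij}-x)/h$ and $\eta_{ij}=g(u_{ij})^T\alpha$. For a fixed invertible working correlation matrix $R$, let $\Omega$ have entries $\omega_{jl}=(R^{-1})_{jl}/(\phi_j\phi_l)^{1/2}$. In components, LC's equations (4) and (5) are $\Psi_n(\alpha)=0$, where respectively

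$$
\Psi_n(\alpha)=\frac1{nh}\sum_i\sum_{j,l}\omega_{jl}\,g(u_{ij})a(\eta_{ij})\,K(u_{il})\,\rho(Y_{il},\eta_{il}), \tag{2}
$$

$$
\Psi_n(\alpha)=\frac1{nh}\sum_i\sum_{j,l}\omega_{jl}\,g(u_{ij})a(\eta_{ij})\,K^{1/2}(u_{ij})K^{1/2}(u_{il})\,\rho(Y_{il},\eta_{il}). \tag{3}
$$

We call (2) asymmetric and (3) symmetric. A root $\widehat\alpha$ gives the estimator $\widehat\theta=e^T\widehat\alpha$.

As in LC's Appendix, the *asymptotic bias and variance* are the bias and variance of the linearized estimator

$$
\widetilde\theta=e^T\{\alpha_h+B^{-1}\Psi_n(\alpha_h)\}. \tag{4}
$$

Here $\alpha_h=(\theta_0,\theta_1h,\dots,\theta_ph^p)^T$, and $B$ is the limit of the expected Fisher scoring matrix at $\alpha_h$. The scoring matrix is obtained from $\Psi_n$ by replacing $\rho(Y_{il},\eta_{il})$ with $a(\eta_{il})g(u_{il})^T$.

Let $S=\int gg^TK$, and let $K^*=e^TS^{-1}gK$ be the equivalent kernel. By construction,

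$$
\int K^*Q=Q(0)\quad\text{for every polynomial $Q$ of degree at most $p$}. \tag{5}
$$

Among products of $K$ with a polynomial of degree at most $p$, only $K^*$ has this property. Since $K^*(-u)$ has it too, $K^*$ is even. Its moments of orders $1,\dots,k-1$ therefore vanish. Put

$$
\kappa=\int u^kK^*(u)\,du,\qquad \gamma=\frac{1}{a^2(\theta_0)}\int K^*(u)^2\,du .
$$

All the optimality statements come from one identity. Let $E_j$ denote expectation given $X_j=x$. If $A_1,\dots,A_m$ are possibly random weights with $\sum_jf_j(x)E_jA_j=1$, then

$$
\sum_j\phi_jf_j(x)E_jA_j^2=\frac1J+\sum_j\phi_jf_j(x)E_j\Big(A_j-\frac1{J\phi_j}\Big)^2. \tag{6}
$$

To check this, expand the last square. The cross terms sum to $-2/J$ and the constant terms sum to $1/J$.

### 3.2 Asymptotic Theory for the Symmetric Equation (3)

Define $F(t)=\sum_j\omega_{jj}f_j(t)$ and $w(t)=F(t)a^2\{\theta(t)\}$. If $R$ is positive definite, then $F(x)>0$.

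**Theorem 1** *Assume (C1) and (C2). In (3), let $p\ge0$ and let $\Omega$ be any real matrix with $F(x)\neq0$. Unless $\Omega$ is diagonal, assume $\int|u|^pK^{1/2}<\infty$.*

*(1) If $p$ is even and $\Omega$ is not diagonal, assume for this part that $\int|u|^{p+1}K^{1/2}<\infty$. The asymptotic bias is $\kappa h^k(\theta_k+\lambda\theta_{k-1})+o(h^k)$, where*

$$
\lambda=\begin{cases}0,& p\text{ odd},\\[2pt] w'(x)/w(x),& p\text{ even},\ p>0,\\[2pt] F'(x)/F(x)+\theta_1\mu''(\theta_0)/\{2\mu'(\theta_0)\},& p=0.\end{cases}
$$

*(2) With $A_j=\omega_{jj}/F(x)$, the asymptotic variance satisfies*
$$nh\operatorname{var}(\widetilde\theta)\to\gamma\sum_j\phi_jf_j(x)A_j^2 .$$

*(3) This limit is at least $\gamma/J$. Equality holds if and only if $\phi_j\omega_{jj}$ is the same for all $j$ with $f_j(x)>0$. In particular, $R=I$ is optimal.*

The proof is in Appendix A.1. This is LC's Theorem 4. In their notation, $v^{jj}=\omega_{jj}/s^2(\theta)$, $\sigma_{jj}=\phi_js^2(\theta)$, $\sum_jT_jf_j=w$, and

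$$
\kappa=e^T\mathbf E_p^{-1}(c)\mathbf E_c(k),\qquad \int K^{*2}=e^T\mathbf E_p^{-1}(c)\mathbf E_p(\gamma)\mathbf E_p^{-1}(c)e .
$$

We have corrected the manuscript's statement in three places. None affects the optimality of working independence.

(a) Its Theorem 4(2) and equation (7) contain an extra factor $\int K^2$. At $p=0$ that factor contradicts its Theorem 1.

(b) Its bias formulas for $p=0$ omit the term in $\mu''$. For example, take $m=1$, $\mu=\exp$, $\theta(t)=t$, $x=0$, a locally constant design density and a compactly supported kernel. The bias is $\int K(u)(e^{hu}-1)\,du\sim h^2/2$, while those formulas give zero.

(c) It assumes only $\int|u|^pK^{1/2}<\infty$, under which the even-degree bias formula can fail. Take the linear case with $p=0$, $m=2$, $\omega_{12}=\omega_{21}\neq0$, $x=0$ and $\theta(t)=t^2/(1+t^2)$. Let the covariates be independent with standard normal density $f$, and let $K$ have tails proportional to $|u|^{-7/2}$. The off-diagonal terms contribute to the bias a nonzero multiple of
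$$h\int K^{1/2}(u)f(hu)\,du\int K^{1/2}(v)\theta(hv)f(hv)\,dv.$$
The integrands are nonnegative, and the range $1\le hv\le2$ already contributes order $h^{7/4}$. The bias is therefore not $O(h^2)$.

### 3.3 Asymptotic Theory for the Asymmetric Equation (2)

When $R=I$, equations (2) and (3) coincide. When $p=0$, the factor $g(u_{ij})a(\eta_{ij})=a(\alpha)$ does not depend on $j$. Summing over $j$ then turns (2) into (3) with the diagonal matrix whose entries are $\omega_{\cdot l}=\sum_j\omega_{jl}$. These entries may be negative, which Theorem 1 allows, and they equal $1/\phi_l$ when $R=I$. This proves LC's Theorems 3 and 1, with corrections (a) and (b).

**Corollary 1** *Assume (C1) and (C2).*

*(1) For $R=I$ and any $p$, the estimator from (2) has the bias of Theorem 1 with $\omega_{jj}=1/\phi_j$, and $nh\operatorname{var}(\widetilde\theta)\to\gamma/J$.*

*(2) For $p=0$ and any $R$ with $\sum_j\omega_{\cdot j}f_j(x)\ne0$, all three conclusions of Theorem 1 hold for (2), with $\omega_{\cdot j}$ in place of $\omega_{jj}$.*

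It remains to treat $p=1$ in the linear case, where $K^*=K$ and $\gamma=\int K^2$. Put

$$
Z_l=\sum_j\omega_{jl}\,(1,\;X_j-x)^T,\qquad z(t)=\sum_lf_l(t)E(Z_l\mid X_l=t).
$$

Multiply the second equation of (2) by $h$, and take $\beta=(\alpha_0,h\alpha_1)^T$ as the parameter. Neither change affects $\widehat\theta$. The equation becomes

$$
\frac1{nh}\sum_i\sum_lK(u_{il})Z_{il}\{Y_{il}-(1,\;u_{il}/h)\beta\}=0, \tag{7}
$$

and we read (4) in this scaling. Since $Z_l$ involves covariates outside the kernel window, we need a moment condition.

**(C3)** For every polynomial $Q$ of degree at most two, $f_l(t)E\{Q(\mathbf X)\mid X_l=t\}$ is bounded and continuous, and $f_{jl}(t,t')E\{Q(\mathbf X)\mid X_j=t,X_l=t'\}$ is bounded. The derivative $z'$ is bounded and continuous.

Again these requirements are only local if $K$ has compact support. For independent covariates with finite variances they then follow from (C2). For other kernels they follow if, in addition, $t^2f_l(t)$ and $tf_l'(t)$ are bounded.

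**Theorem 2** *Consider (2) with $p=1$ in the linear case. Assume (C1)–(C3), and suppose that the matrix with columns $z(x)$ and $z'(x)$ is nonsingular.*

*(1) This matrix is $B$. The asymptotic bias is $h^2\theta''(x)/2+o(h^2)$. With $A_l=e^TB^{-1}Z_l$,*
$$nh\operatorname{var}(\widetilde\theta)\to\gamma\sum_l\phi_lf_l(x)E_lA_l^2 .$$

*(2) This limit is at least $\gamma/J$, and $R=I$ attains the bound.*

The proof is in Appendix A.2. For independent covariates, part (1) gives the sandwich variance of LC's Theorem 2. (In their entry $A_{11}$, $E(X_l-x)^2$ should read $\operatorname{var}(X_l)$.)

LC obtain part (2) for independent covariates with a common density $f$. In that case $\det B=f^2(x)(\mathbf 1^T\Omega\mathbf 1)\operatorname{tr}\Omega$, so nonsingularity is automatic for positive definite $R$. Theorem 2 needs neither independence nor a common density.

### 3.4 Validity of the Linearization

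The results above complete the account of LC's four theorems. The following supplement is not needed for them. It shows that the same formulas describe an actual root. Put $\delta_n=h^k+(nh)^{-1/2}$.

**Theorem 3** *Assume one of the following.*

*(i) The conditions of Theorem 1, including that of part (1), or those of Corollary 1 hold. In addition, either the model is linear or $(1+|u|)^{2p}K^{1/2}(u)$ is bounded and integrable.*

*(ii) The conditions of Theorem 2 hold and $nh^3\to\infty$.*

*Then, with probability tending to one, the estimating equation has a root for which*
$$\widehat\theta-\theta(x)=bh^k+\xi_n+o_p(\delta_n).$$
*Here $bh^k$ is the leading bias stated above, $\xi_n$ is an average of $n$ independent and identically distributed variables with mean zero, and $nh\operatorname{var}(\xi_n)$ has the limit stated above.*

The proof is in Appendix A.3.

## 4 DISCUSSION

The two treatments compare as follows.

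| Result in LC | Original argument | Present argument |
|---|---|---|
| Theorem 1 | Separate moment calculation | Diagonal case of our Theorem 1 |
| Theorem 2 | Cited matrices, expansion of the sandwich, and an inequality for identically distributed independent covariates | Direct moments, $B^{-1}z(x)=e$, and (6) |
| Theorem 3 | Expansion based on Carroll et al. (1998) | Diagonal case of our Theorem 1 |
| Theorem 4 | Entrywise moment expansions and the pattern of zeros in $B^{-1}$ | The scalar identity (A.5) and (6) |

The change of variables behind the variance calculation is the same in both treatments. The largest saving is in LC's Theorem 2. The slope equation affects the values of the weights $A_l$ but not their normalization, and optimality depends only on the normalization.

Identity (6) also gives the exact loss from a working correlation. For the symmetric equation the loss is zero whenever $R^{-1}$ has constant diagonal, as it does for exchangeable $R$. Working independence is thus optimal but not uniquely so.

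These comparisons concern the estimators above, with a common kernel and bandwidth. We have not treated (2) with nondiagonal $R$ beyond the two cases considered by LC, nor their separate analysis of measurement error.

## Appendix A PROOFS

We drop the cluster index and write $C$ for constants. Suppose that $G_h$ and $H_h$ are dominated by fixed integrable functions and converge pointwise to $G$ and $H$. The substitution $X_j=x+hu_j$ and dominated convergence give

$$
h^{-1}EG_h(u_j)\to f_j(x)\!\int\! G,\qquad h^{-2}E\{G_h(u_j)H_h(u_l)\}\to f_{jl}(x,x)\!\int\! G\!\int\! H\quad(j\ne l). \tag{A.1}
$$

Let $\pi(u)=u^{p+1}$, and write

$$
P_h(u)=g(u)^T\alpha_h=\sum_{r=0}^{p+1}\theta_r(hu)^r-\theta_{p+1}h^{p+1}\pi(u),\qquad D_h(u)=\theta(x+hu)-P_h(u).
$$

By Taylor's theorem,

$$
|D_h(u)|\le C\{h(1+|u|)\}^r\quad(r=p,\,p+1),\qquad h^{-p-1}D_h(u)\to\theta_{p+1}\pi(u). \tag{A.2}
$$

Both (A.2) and Appendix A.1 use only that $\pi$ is monic of degree $p+1$ and has the parity of $p+1$. Appendix A.3 will use a different such $\pi$.

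### A.1 Proof of Theorem 1

Let $N=(1+|u|)^pK^{1/2}$. By (C1), $N^2$ and $N^4$ are integrable. If terms with $j\ne l$ occur, $N$ is integrable too. Write $a_h=a(P_h)$ and $\rho_l=\rho\{Y_l,P_h(u_l)\}$. One cluster contributes $\sum_{j,l}\omega_{jl}\psi_{jl}$ to the average $\Psi_n(\alpha_h)$, where

$$
\psi_{jl}=h^{-1}(K^{1/2}a_hg)(u_j)\,K^{1/2}(u_l)\,\rho_l .
$$

The corresponding term of the scoring matrix is $h^{-1}(K^{1/2}a_hg)(u_j)(K^{1/2}a_hg)(u_l)^T$. By (A.1), its mean is $O(h)$ if $j\neq l$, and tends to $a^2(\theta_0)f_j(x)S$ if $j=l$. Hence

$$
B=w(x)S,\qquad e^TB^{-1}gK=K^*/w(x). \tag{A.3}
$$

By (1), $E(\rho_l\mid\mathbf X)=(b_hD_h)(u_l)$, where

$$
b_h=\frac1{s(P_h)}\int_0^1\mu'(P_h+\tau D_h)\,d\tau .
$$

Both $a_h$ and $b_h$ are uniformly bounded and tend pointwise to $a(\theta_0)$.

*Variance.* By (1),
$$E(\rho_l^2\mid\mathbf X)=\phi_l\,s^2\{\theta(X_l)\}/s^2\{P_h(u_l)\}+(b_hD_h)^2(u_l).$$
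By (A.2), this function of $u_l$ is at most $C(1+|u_l|)^{2p}$ and tends pointwise to $\phi_l$. For $j\ne l$, both $E|\psi_{jl}|^2$ and $E(|\psi_{jj}||\psi_{ll}|)$ are therefore at most
$$Ch^{-2}E\{N^2(u_j)N^2(u_l)\}=O(1).$$
For the diagonal terms, (A.1) gives $E|\psi_{jj}|=O(1)$ and

$$
hE(\psi_{jj}\psi_{jj}^T)\to a^2(\theta_0)\phi_jf_j(x)\int K^2gg^T .
$$

Thus, after multiplication by $h^{1/2}$, the off-diagonal terms vanish in $L^2$ and the diagonal terms are asymptotically uncorrelated. By (A.3),

$$
nh\operatorname{var}(\widetilde\theta)\to\frac{a^2(\theta_0)\int K^{*2}}{w^2(x)}\sum_j\omega_{jj}^2\phi_jf_j(x)=\gamma\sum_j\phi_jf_j(x)A_j^2 .
$$

This is part (2). Since $\sum_jf_j(x)A_j=1$, identity (6) gives part (3).

*Bias.* For $j\ne l$,

$$
h^{-k}E\psi_{jl}=h^{-2}E\{(K^{1/2}a_hg)(u_j)\,(K^{1/2}b_h\,h^{1-k}D_h)(u_l)\}.
$$

By (A.2), the second factor is dominated by the integrable function $C(1+|u|)^{k-1}K^{1/2}$. Its limit is zero for odd $p$, and a multiple of the odd function $K^{1/2}\pi$ for even $p$. So (A.1) gives $E\psi_{jl}=o(h^k)$. Adding the diagonal terms,

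$$
E\Psi_n(\alpha_h)=\int Kg\,w_hD_h+o(h^k),\qquad w_h(u)=F(x+hu)a_h(u)b_h(u). \tag{A.4}
$$

By (5), $e^T\alpha_h=P_h(0)=\int K^*P_h$. Combining this with (4), (A.3) and (A.4) gives

$$
E\widetilde\theta=\int K^*(u)\,\theta(x+hu)\,du+\int K^*\Big\{\frac{w_h}{w(x)}-1\Big\}D_h+o(h^k). \tag{A.5}
$$

In the limits that follow, the dominating function is $C(1+|u|)^{p+k}K$. The first integral is $\theta_0+\kappa\theta_kh^k+o(h^k)$, by Taylor's theorem and the moments of $K^*$. For odd $p$ the second is $o(h^k)$, by (A.2) and the bounded convergence $w_h\to w(x)$. This settles odd $p$.

Now let $p$ be even. By (C2), $w_h(u)$ is a bounded function of $x+hu$, $P_h(u)$ and $\theta(x+hu)$, with bounded continuous partial derivatives. When $h|u|\le1$, these three arguments lie within $Ch|u|$ of $x$, $\theta_0$ and $\theta_0$. Together with boundedness for $h|u|>1$, this gives

$$
|w_h(u)-w(x)|\le Ch|u|. \tag{A.6}
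$$

Fix $u$. If $p>0$, then $D_h(u)=o(h)$, so $w_h(u)=w(x+hu)+o(h)$. If $p=0$, then $P_h=\theta_0$ and

$$
w_h(u)=F(x+hu)\,a^2(\theta_0)\Big\{1+\frac{\theta_1\mu''(\theta_0)}{2\mu'(\theta_0)}\,hu+o(h)\Big\}.
$$

In both cases $h^{-1}\{w_h(u)/w(x)-1\}\to\lambda u$. By (A.2) and (A.6), the second integral in (A.5) is

$$
\lambda\theta_{k-1}h^k\int K^*(u)\,u\pi(u)\,du+o(h^k).
$$

Since $\pi$ is odd, $u\pi(u)-u^k$ has degree at most $p$ and vanishes at zero. By (5), the last integral equals $\kappa$. This proves part (1). ∎

### A.2 Proof of Theorem 2

The scoring matrix of (7) is $B_n=(nh)^{-1}\sum_{i,l}K(u_{il})Z_{il}\,(1,\;u_{il}/h)$. Since $\int uK=0$ and $\int u^2K=1$,

$$
EB_n=\int K(u)\,z(x+hu)\,(1,\;u/h)\,du\to\big(z(x),\,z'(x)\big)=B .
$$

The first column of $B$ is $z(x)$, so

$$
\sum_lf_l(x)E_lA_l=e^TB^{-1}z(x)=1. \tag{A.7}
$$

Let $U_n$ be the left side of (7) at the tangent line $P_h$, so that $\widetilde\theta-\theta_0=e^TB^{-1}U_n$. Its mean is

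$$
EU_n=\int K(u)\,z(x+hu)D_h(u)\,du=h^2\theta_2\,z(x)+o(h^2).
$$

By (A.7), the bias is $h^2\theta_2+o(h^2)$.

Next, $\widetilde\theta-\theta_0$ is an average of $n$ independent copies of $\sum_l\zeta_l$, where

$$
\zeta_l=h^{-1}K(u_l)A_l\{Y_l-P_h(u_l)\}.
$$

Given $\mathbf X$, the term in braces has second moment $\phi_l+D_h^2(u_l)\le C(1+|u_l|)^2$. Apply the substitution in (A.1), with the weighted densities of (C3) in place of $f_l$ and $f_{jl}$. This gives $E|\zeta_j\zeta_l|=O(1)$ for $j\ne l$, and
$$hE\zeta_l^2\to\gamma\,\phi_lf_l(x)E_lA_l^2 .$$
The mean of $\sum_l\zeta_l$ tends to zero, so part (1) follows.

The bound in part (2) follows from (6) and (A.7). If $R=I$, then $\det B=J^2>0$, and at $X_l=x$ we have $Z_l=z(x)/(J\phi_l)$. Hence $A_l=1/(J\phi_l)$ there, and the bound is attained. ∎

### A.3 Proof of Theorem 3

In case (ii), the entries of $B_n$ have variance $O\{(nh^3)^{-1}\}$, so $B_n\to B$ in probability. Equation (7) is linear, so $\widehat\theta-\theta_0=e^TB_n^{-1}U_n$. The moment bounds of Appendix A.2 apply to both components of $U_n$ and give $U_n=O_p(\delta_n)$. Thus $\widehat\theta=\widetilde\theta+o_p(\delta_n)$, and we take $\xi_n=\widetilde\theta-E\widetilde\theta$.

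In case (i) it suffices to treat (3). We borrow the orthogonality device of Gaussian quadrature. Define $P_h$, $\alpha_h$ and $\widetilde\theta$ using

$$
\pi(u)=u^{p+1}-g(u)^TS^{-1}\int v^{p+1}g(v)K(v)\,dv .
$$

This is the unique monic polynomial of degree $p+1$ with $\int Kg\pi=0$. By uniqueness and the symmetry of $K$, it has the parity of $p+1$. Appendix A.1 therefore applies, and the new $\widetilde\theta$ has the stated leading bias and variance.

With this choice, every component of (A.4) is $O(h^k)$. For odd $p$ this follows from (A.2). For even $p$, Taylor's theorem, (A.2) and (A.6) give

$$
|w_hD_h-w(x)\theta_{p+1}h^{p+1}\pi|\le C\{h(1+|u|)\}^k,
$$

and the term in $\pi$ integrates to zero against $Kg$. Together with the second moments in Appendix A.1, this yields $\Psi_n(\alpha_h)=O_p(\delta_n)$.

We claim that for every $r_n\to0$,

$$
\sup_{|\alpha-\theta_0e|\le r_n}\Big|\frac{\partial\Psi_n}{\partial\alpha^T}+B\Big|=o_p(1). \tag{A.8}
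$$

Since $\partial\rho/\partial\eta=-a-\rho s'/s$, the negative derivative of the $(j,l)$ term is

$$
h^{-1}K^{1/2}(u_j)K^{1/2}(u_l)\,g(u_j)\Big[a(\eta_j)a(\eta_l)g(u_l)+\rho(Y_l,\eta_l)\Big\{a(\eta_j)\frac{s'(\eta_l)}{s(\eta_l)}g(u_l)-a'(\eta_j)g(u_j)\Big\}\Big]^T .
$$

Call this $H_{jl}(\alpha)$, and put $\varepsilon_l=Y_l-E(Y_l\mid\mathbf X)$. On the ball in (A.8), $|\rho(Y_l,\eta_l)|\le C(1+|\varepsilon_l|)(1+|u_l|)^p$. Hence

$$
|H_{jl}(\alpha)|\le Ch^{-1}M(u_j)M(u_l)(1+|\varepsilon_l|),\qquad M=(1+|u|)^{2p}K^{1/2}.
$$

In the linear case $a'=s'=0$, and we take $M=N$ instead. Since $E(\varepsilon_l^2\mid\mathbf X)$ is bounded, (A.1) gives three facts.

- For $j\ne l$ with $\omega_{jl}\ne0$, the displayed bound has mean $O(h)$.
- $E\sup_\alpha|H_{jj}(\alpha)-H_{jj}(\theta_0e)|\to0$, where the supremum is over the ball. Indeed, for fixed $u_j$, $hH_{jj}$ is affine in $\varepsilon_j$, with coefficients continuous in $(\eta_j,\theta(X_j))$ and dominated by $CM^2$.
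- $EH_{jj}(\theta_0e)\to a^2(\theta_0)f_j(x)S$, because $E\{\rho(Y_j,\theta_0)\mid\mathbf X\}\to0$ for fixed $u_j$. Also $E|H_{jj}(\theta_0e)|^2=O(h^{-1})$.

Markov's inequality for the first two facts and Chebyshev's inequality for the third prove (A.8).

Finally, consider the map $\alpha\mapsto\alpha+B^{-1}\Psi_n(\alpha)$ on the closed ball of radius $\delta_n^{1/2}$ about $\alpha_h$. Since $\alpha_h\to\theta_0e$, (A.8) shows that its Lipschitz constant $L_n$ is $o_p(1)$. It moves the center by $O_p(\delta_n)$. With probability tending to one it is therefore a contraction of the ball into itself. Its fixed point $\widehat\alpha$ is a root of $\Psi_n$ with $|\widehat\alpha-\alpha_h|=O_p(\delta_n)$, and

$$
|\widehat\alpha-\alpha_h-B^{-1}\Psi_n(\alpha_h)|\le L_n|\widehat\alpha-\alpha_h|=o_p(\delta_n).
$$

The first coordinate gives $\widehat\theta=\widetilde\theta+o_p(\delta_n)$, and again we take $\xi_n=\widetilde\theta-E\widetilde\theta$. ∎
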